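\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\taueff}{\tau_\mathrm{eff}}
\newcommand{\tausyn}{\tau_\mathrm{syn}}
\newcommand{\tauref}{\tau_\mathrm{ref}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits of inference from asynchronous evidence with spiking neurons in the high-conductance state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leaky integrate-and-fire neurons in the high-conductance state approximate the units of a Boltzmann machine, but it is unclear how far their errors can be reduced in large networks.
We prove lower bounds for inferring one of $K$ variables from all the others.
The observed neurons are clamped with an onset jitter $J$ and act through undelayed exponential synapses with a common time constant $\tausyn$.
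For an explicit Boltzmann machine, fixed $\tausyn/J$ and an instantaneous membrane, the firing rate of a neuron without self-connections predicts the missing variable at chance level as $K\to\infty$.
This holds for all weights, background noise processes and integration times, although an abstract sampling neuron solves the task with three spikes.
With auxiliary neurons, feedback and arbitrary readouts, a fixed advantage over chance requires $hS^3\gtrsim K$, where $h$ counts the unclamped neurons and $S$ their spikes.
For one neuron, this is optimal up to a logarithm.
A weaker polynomial bound holds for a linear membrane with finite time constant, Gaussian background and polynomially bounded weights.
\end{abstract}

\maketitle

\subsection{Introduction}

A nervous system must estimate quantities that it cannot observe.
According to the sampling hypothesis, it does so by producing activity patterns that are distributed according to a posterior \cite{fiser}.
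Buesing et al.\ \cite{buesing} gave this idea an exact form for Boltzmann machines (BMs) over binary variables $z_1,\dots,z_K$,
\begin{equation}
  p(\bm z)\propto\exp\left(\bm z^{\mathsf T}\bm W\bm z/2+\bm z^{\mathsf T}\bm b\right) .
\end{equation}
Their abstract neuron $k$ signals $z_k=1$ for one refractory period after each spike.
Otherwise, it fires at a rate proportional to $e^{v_k}$, with $v_k=b_k+\sum_jW_{kj}z_j$.
Its postsynaptic potentials (PSPs) are therefore rectangular.

Petrovici et al.\ \cite{petrovici} carried this scheme over to deterministic leaky integrate-and-fire (LIF) neurons with exponentially decaying synapses.
Poisson background input puts these neurons into a high-conductance state (HCS), in which the membrane is fast and the activation function is nearly logistic.
They simulated up to 500 neurons, attributed the remaining deviations to the PSP shape, and left networks of cortical size to future work.

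Later studies examined these deviations \cite{baumbach} and reduced them, by shaping PSPs with interneurons \cite{probst} or by training the LIF network directly \cite{bytschok,dold}.
Kades and Pawlowski \cite{kades} obtained a logistic response in a limit by adding self-interactions to a simplified model.
These works improve particular constructions.
We know of no lower bound for LIF sampling that covers all choices of weights, background and auxiliary circuit.

The general relevance of the PSP shape is well known.
Maass and Ruf showed that it affects computation with spike times \cite{maassruf}, Maass used shunting inhibition to simulate threshold gates with unreliable neurons \cite{maass}, and Burger et al.\ showed in a model that plateau potentials help to sum jittered inputs \cite{burger}.
Lower bounds for stochastic spiking circuits are available in discrete time \cite{lynch,su}, where jitter within a time step plays no role.

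Here, we prove limits on inference that no training can remove.
We consider the simplest query, in which all variables but one are observed, and let the observations arrive at slightly different times.
We first show that the architecture of \cite{petrovici}, in the limit of an instantaneous membrane, falls to chance level as the network grows.
We then bound the number of neurons and spikes that any auxiliary circuit needs in order to do better.
Constructions show that the critical synaptic time constant in the first result, and the critical spike count of one neuron in the second, have the right exponents.
Finally, we treat finite membrane time constants in the linear approximation of \cite{petrovici}.

\subsection{Clamped networks in the high-conductance state}

We measure time in units of the refractory period $\tauref$ and write $\tau=\tausyn$.
The variables $z_2,\dots,z_K$ are observed, and their neurons are clamped by strong currents.
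Neuron $j$ is silent if $z_j=0$.
If $z_j=1$, it is silent until its observation arrives at time $\varphi_j$, and then fires at its maximal rate, at times $\varphi_j,\varphi_j+1,\dots$.
The phases $\varphi_j$ are independent and uniform on $[0,J)$, with $0<J\le\min(1,\tau)$.
We set
\begin{equation}
  \gamma=\tau/J\ge1 .
\end{equation}
For the parameters $\tausyn=\tauref=10\,$ms of \cite{petrovici}, a jitter of $10\,$ms gives $\gamma=1$.
Neuron $j$ produces the synaptic trace
\begin{equation}
  y_j(t)=z_j\sum_{n\ge0}a_n\,\Theta(t-\varphi_j-n)\,e^{-(t-\varphi_j-n)/\tau} ,
  \label{eq:trace}
\end{equation}
with $\Theta(0)=1$ and fixed amplitudes $a_n\in[0,1]$.
Additive synapses have $a_n=1$.
The renewing synapses of \cite{petrovici} have $a_0=1$ and $a_n=1-e^{-1/\tau}$ for $n\ge1$.

The remaining $h\ge1$ neurons, including any auxiliary ones, are called free.
In the HCS limit, the effective membrane time constant $\taueff$ vanishes.
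A free neuron $k$ then fires as soon as it is not refractory and
\begin{equation}
  U_k(t)=\sum_{j=2}^Kw_{kj}\,y_j(t)+\eta_k(t)\ge0 .
  \label{eq:rule}
\end{equation}
In this limit, Eq.~(\ref{eq:rule}) is exact for conductance-based synapses and needs no diffusion approximation (see Appendix AI).
The weights $w_{kj}$ are arbitrary real numbers.
We write $\bm w_j\in\mathbb R^h$ for the weights leaving neuron $j$, and $d=\max\{1,\operatorname{rank}(w_{kj})\}\le h$.

The term $\eta_k$ collects all other input.
It may depend in any causal way on the spikes of the free neurons and on a background, by which we mean any source of randomness that is independent of $\bm z$ and the phases.
This covers biases, correlated or nonstationary noise, and synapses of any shape, delay or plasticity among the free neurons.

\subsection{Inference of a missing variable}

For even $K$ and $\beta>0$, consider the BM with $W_{kj}=-\beta$ for $k\ne j$ and $b_k=\beta(K-1)/2$.
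With $|\bm z|=\sum_kz_k$, its distribution is
\begin{equation}
  p_\beta(\bm z)\propto\exp\left[-\beta\,(|\bm z|-K/2)^2/2\right] .
  \label{eq:target}
\end{equation}
We draw $\bm z$ from $p_\beta$, clamp $z_2,\dots,z_K$ and ask the network for an estimate $\hat z\in\{0,1\}$ of $z_1$.
The evidence is thus typical for the model.
We measure performance by the advantage over chance,
\begin{equation}
  \A=2\Pr(\hat z=z_1)-1=\E[\hat z\,|\,z_1=1]-\E[\hat z\,|\,z_1=0] .
  \label{eq:adv}
\end{equation}
The second form uses $p_\beta(z_1=1)=1/2$, which follows from the symmetry $\bm z\mapsto\bm1-\bm z$.

If $N$ observed neurons are active, the posterior probability of $z_1=1$ is $\sigma(v)=1/(1+e^{-v})$, with $v=\beta[(K-1)/2-N]$.
Since $|v|\ge\beta/2$, a sample from the posterior achieves
\begin{equation}
  \A=\E\tanh^2(v/2)\ge\tanh^2(\beta/4)
  \label{eq:bayes}
\end{equation}
for every $K$.
The abstract neuron is also fast.
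Its potential equals $v$ for $t\ge1$, so the indicator of a spike in $(1,3)$ differs from $\Theta(v)$ with probability at most $2e^{-\beta/2}$.
In turn, $\Theta(v)$ differs from $z_1$ with probability at most $e^{-\beta/2}$.
Three spikes therefore suffice for $\A\ge1-6e^{-\beta/2}$.

\subsection{One neuron per variable}

In the architecture of \cite{petrovici}, the only free neuron is the one that represents $z_1$, and it has no self-connection.
Its estimate of the posterior is its firing rate $F_T=n_T/T$, where $n_T$ counts its spikes in $[0,T)$ and $T$ is a positive integer.
We also allow $F_\infty=\limsup_TF_T$.

\begin{theorem}
Let $h=1$ in the HCS limit, and let $\eta$ depend only on time and the background.
Let $\hat z=1$ with probability $F_T$, for any $T\le\infty$.
Then, for all weights, all backgrounds, all $\beta$ and every integer $L\ge2$,
\begin{equation}
  \A\le\frac1L+\frac{10\,\gamma L^{3/2}}{\sqrt K} ,
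  \qquad\text{and hence}\qquad
  \A\le7\left(\frac{\gamma^2}{K}\right)^{1/5} .
  \label{eq:thm1}
\end{equation}
\end{theorem}

For $\gamma=1$ and a cortical fan-in of $K=10^4$, the choice $L=2$ shows that every such neuron errs in more than $10\%$ of the trials.
As $K\to\infty$, its error rate tends to $50\%$, while that of the posterior can be made arbitrarily small by the choice of $\beta$.

The reason is that a decaying trace confounds the number of spikes with their timing.
We divide $[0,J)$ into $L$ windows, which repeat with period one.
Outside a given window, all inputs that fire within it act through a single amplitude.
An additional input changes this amplitude, but so does a tiny shift of the other phases, and the two changes are statistically almost indistinguishable (see AII and AIII).
The neuron can do better only by firing inside the window.
Refractoriness allows it to do so in at most one of the $L$ windows per period (see AIV).

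The same argument shows that the mean rate cannot resolve changes of $N$ that are much smaller than $\sqrt N/\gamma$ [Eq.~(\ref{eq:resolution})].
Bayes' rule requires a resolution of $1/\beta$, so weak couplings only postpone the problem.
Slow synapses do remove it, for any BM (see AVI).

\begin{proposition}
Let $h=1$ in the HCS limit, with $J=1$ and renewing synapses.
Suppose that the noise $\xi(t)$ yields $|\E F_\infty-\sigma(v)|\le\varepsilon_0$ whenever $U=v+\xi(t)$ with constant $v$.
Given a BM, set $\eta=b_1+\xi$ and match PSP areas as in \cite{petrovici}, i.e., $w_{1j}=W_{1j}/\bar y$ with $\bar y=\tau(1-e^{-1/\tau})$.
Then, for every fixed observation,
\begin{equation}
  \bigl|\E F_\infty-p(z_1=1\,|\,z_2,\dots,z_K)\bigr|\le\varepsilon_0+\frac2\tau\Bigl(\sum_jW_{1j}^2\Bigr)^{1/2} .
  \label{eq:prop1}
\end{equation}
\end{proposition}

For $p_\beta$, this gives $\A\ge\tanh^2(\beta/4)-2\varepsilon_0-4\beta\sqrt K/\tau$.
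A static, logistically distributed $\xi$ has $\varepsilon_0=0$.
For fixed $\beta$ and $J=1$, a synaptic time constant of order $\sqrt K\,\tauref$ is therefore necessary and sufficient for an advantage that does not vanish with $K$.

\subsection{Auxiliary neurons and self-connections}

One may hope to recover the lost accuracy with interneurons, with self-connections, or with a decoder that uses precise spike times.
The next result covers all of these at once (see AIV).

\begin{theorem}
Consider any network of free neurons in the HCS limit that runs for an integer time $T$.
Let $S\ge1$ bound the expected total number of their spikes, and let $\hat z$ be any function of these spikes and the background.
Then
\begin{equation}
  \A\le9\left(\frac{\gamma^2\,d\,S^3}{K}\right)^{1/5} .
  \label{eq:thm2}
\end{equation}
\end{theorem}

For fixed $\gamma$, a fixed advantage thus requires $dS^3\gtrsim K$.
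Since $d\le h$ and one may take $S=hT$, a circuit of bounded size needs a time of order at least $K^{1/3}$.
A circuit that answers in bounded time needs of order $K^{1/4}$ neurons or more.
These costs arise although the input spike trains determine $N$ after a single refractory period.

The exponent $1/3$ cannot be improved (see AVII).

\begin{proposition}
Let $J=\tau=1$ in the HCS limit, with renewing synapses.
There is a deterministic input $\eta(t)$ with which one neuron with unit weights emits $O\bigl((K\ln K)^{1/3}\bigr)$ spikes, whose times determine $N$ with probability $1-o(1)$ as $K\to\infty$.
In particular, it achieves $\A\ge\tanh(\beta/4)-o(1)$.
\end{proposition}

This construction reads spike times with high precision.
Its purpose is to show that the bound is tight, and we do not propose it as a biological mechanism.

\subsection{Finite membrane time constants}

A membrane with $\taueff>0$ smooths its input, but a polynomial cost remains.
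We use the linear description of \cite{petrovici}, in which $\taueff$ is set by the mean total conductance:
\begin{equation}
  \taueff\,\dot u_k=-u_k+\sum_{j=2}^Kw_{kj}\,y_j+\xi_k+\eta_k .
  \label{eq:lif}
\end{equation}
When $u_k\ge\vartheta$, the neuron fires and is held at $\varrho<\vartheta$ for one time unit.
The $\xi_k$ are independent stationary Ornstein--Uhlenbeck processes with time constant $\tau$, and voltages are scaled to give them unit variance.
They are independent of the evidence and of the background that enters $\eta_k$ and the initial voltages.

\begin{theorem}
Consider the dynamics (\ref{eq:lif}) with $|w_{kj}|\le M$, and let $T$, $S$ and $\hat z$ be as in Theorem 2.
Then
\begin{equation}
  \A\le C\left(\frac{d\,S^5\Lambda}{K}\right)^{1/7} ,\qquad\Lambda=\ln(2+hKTM) ,
  \label{eq:thm3}
\end{equation}
where $C$ depends only on $\tau$, $\taueff$ and $J$.
\end{theorem}

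For fixed time constants and jitter, a circuit of bounded size with polynomially bounded weights thus needs a time of order at least $(K/\ln K)^{1/5}$ to reach a fixed advantage.
The proof (see AV) has to account for two amplitudes per neuron, one in the synapse and one in the membrane.

\subsection{Discussion}

We have shown that the correspondence between LIF neurons and abstract sampling neurons cannot hold uniformly in the network size when evidence arrives asynchronously.
The obstacle is independent of the activation function, since Theorem 1 includes backgrounds that make this function exactly logistic.
The fast membrane of the HCS exposes the threshold to fluctuations of the summed PSPs, and these grow with the fan-in.
Within the original architecture, the remedies are to slow down the synapses or to synchronize the evidence, until $\tausyn/J$ is at least of order $\sqrt K$.
The same consideration applies to the design of neuromorphic samplers with exponential synapses \cite{kungl}.

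Our results concern clamped networks.
They do not bound the error of free-running networks, and they do not conflict with the simulations in \cite{petrovici}.
We have assumed that clamped neurons fire periodically, that all neurons share one refractory period, and that the synapses leaving clamped neurons share one time constant and have no delays.
Connections with several delays or time constants can flatten the PSP and are not covered.
Theorem 3 also neglects fluctuations of the total conductance.

The critical scales $\tau\sim\sqrt K$ and, up to a logarithm, $S\sim K^{1/3}$ for one neuron are optimal.
We do not know whether the same is true of the outer exponents in Eqs.~(\ref{eq:thm1}) and (\ref{eq:thm2}), of the dependence on $d$, or of the exponents in Theorem 3.

\section{APPENDIX}

\subsection{Appendix I:\\ The spike rule and blinded networks}

The effective potential of a conductance-based neuron is
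\begin{equation}
  u_\mathrm{eff}=\frac{g_\mathrm lE_\mathrm l+I^\mathrm{ext}+\sum_ig_iE_i^\mathrm{rev}}{g_\mathrm l+\sum_ig_i} .
\end{equation}
In the HCS limit, the membrane equals $u_\mathrm{eff}$ outside refractory periods \cite{petrovici}.
The denominator is positive, so $u_\mathrm{eff}\ge\vartheta$ is equivalent to
\begin{equation}
  g_\mathrm l(E_\mathrm l-\vartheta)+I^\mathrm{ext}+\sum_ig_i\,(E_i^\mathrm{rev}-\vartheta)\ge0 .
\end{equation}
This is Eq.~(\ref{eq:rule}), with the factors $E^\mathrm{rev}-\vartheta$ absorbed into the weights.

We construct the dynamics one spike at a time, with no neuron refractory at $t=0$.
The background and the free spikes so far specify each $\eta_k$ as a locally bounded, right-continuous function of future time.
The next spike occurs at the first time at which a non-refractory neuron meets its threshold condition, with ties resolved in a fixed order.
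The functions $\eta_k$ are then updated.
A spike at time $t$ makes its neuron refractory on $[t,t+1)$, so every bounded interval contains finitely many spikes.

Fix an integer $L\ge2$ and let $\delta=J/L$.
For $\ell=1,\dots,L$, define the window $I_\ell=[(\ell-1)\delta,\ell\delta)$ and its periodic extension $B_\ell=\bigcup_{n\ge0}(I_\ell+n)$.
The sets $B_\ell$ are disjoint.
The \emph{$\ell$-blinded network} follows the same rules as the true one, except that free neurons may not fire during $B_\ell$.
It has two properties.

(i) If the true network emits no free spike in $B_\ell$ before time $T$, then both networks emit the same spikes before $T$.
This follows by induction over the spikes: blinding removes candidates for the next spike, but not the earliest one.

(ii) In the HCS limit, the blinded network sees only part of the evidence.
Let $t_0=(\ell-1)\delta$.
For an active input with $\varphi_j\in I_\ell$, and for $t\notin B_\ell$, Eq.~(\ref{eq:trace}) factorizes as
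\begin{equation}
  y_j(t)=X_j\sum_{0\le n\le t-\ell\delta}a_n\,e^{-(t-t_0-n)/\tau} ,\qquad X_j=e^{(\varphi_j-t_0)/\tau} .
\end{equation}
The sum does not depend on $j$.
We define the \emph{record} $R_\ell$ to consist of the pairs $(j,\varphi_j)$ for all active inputs outside $I_\ell$, together with the vector
\begin{equation}
  \bm V=\sum_{j\ \mathrm{active},\ \varphi_j\in I_\ell}X_j\,\bm w_j .
\end{equation}
The spikes of the blinded network are then a function of $R_\ell$ and the background.

\subsection{Appendix II:\\ The effect of one additional input}

Let $P_N$ be the law of the active inputs and their phases when the active set is a uniformly random $N$-subset of $\{2,\dots,K\}$.
We denote total variation distance by $\TV$.
We use repeatedly that it cannot increase under a common, possibly randomized, map, and that the distance between two mixtures with equal weights is at most the mean distance between their components.

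\begin{lemma}
For $0\le N\le K-2$, the laws of $R_\ell$ under $P_N$ and $P_{N+1}$ have distance at most $7\gamma L^{3/2}\sqrt{d/(N+1)}$.
\end{lemma}

\paragraph{Placing the new input in the window.}
Let $P_N^+$ be obtained from $P_N$ by activating a uniformly chosen inactive input $i$, with a phase uniform on $I_\ell$.
Given the number $m$ of active phases in $I_\ell$, the laws $P_N^+$ and $P_{N+1}$ coincide.
This number is distributed as $1+\mathrm{Bin}(N,1/L)$ under the former and as $\mathrm{Bin}(N+1,1/L)$ under the latter.
The likelihood ratio is $mL/(N+1)$, so the Cauchy--Schwarz inequality gives
\begin{equation}
  \TV(P_N^+,P_{N+1})=\frac12\,\E_{N+1}\left|\frac{mL}{N+1}-1\right|\le\frac12\sqrt{\frac L{N+1}} .
  \label{eq:place}
\end{equation}
It remains to compare the records under $P_N$ and $P_N^+$.
They differ only by the term $X_i\bm w_i$ in $\bm V$.

\paragraph{Splitting off a smooth component.}
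We use the splitting device of \cite{nummelin}.
Let $x=\delta/\tau=1/(\gamma L)\le1/2$ and $\lambda=e^x-1$.
Given $\varphi_j\in I_\ell$, the variable $X_j$ has density $1/(xX)\ge e^{-x}/x$ on $[1,e^x]$.
This density is at least $q\rho(X)$, where
\begin{equation}
  \rho(X)=\frac2\lambda\sin^2\frac{\pi(X-1)}\lambda ,\qquad q=\frac{1-e^{-x}}{2x}\ge0.393 ,
\end{equation}
and $\rho$ is a probability density on $[1,e^x]$.
We can therefore generate the $N$ old phases as follows.
Each old input independently joins a set $\mathcal G$ with probability $q/L$.
Members of $\mathcal G$ have their phase in $I_\ell$, with $X_j\sim\rho$.
The others draw their phase from the remaining part of the distribution.

Extended by zero, $\rho$ is continuously differentiable, with $\int\rho'=0$ and $\int\rho'^2/\rho=4\pi^2/\lambda^2$.
For the product density $\bm\rho$ of $(X_j)_{j\in\mathcal G}$ and any vector $\bm c$, it follows that
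\begin{equation}
  \TV\bigl(\bm\rho,\bm\rho(\cdot-\bm c)\bigr)\le\frac12\int|\bm c\cdot\nabla\bm\rho|
  \le\frac12\left(\int\frac{(\bm c\cdot\nabla\bm\rho)^2}{\bm\rho}\right)^{1/2}=\frac\pi\lambda\|\bm c\| .
  \label{eq:shift}
\end{equation}

\paragraph{Absorbing the new input.}
Condition on everything except $(X_j)_{j\in\mathcal G}$.
If $\bm w_i=\sum_{j\in\mathcal G}c_j\bm w_j$, then adding $X_i\bm w_i$ to $\bm V$ amounts to shifting each $X_j$ by $c_jX_i$.
Since $X_i\le e^x$, Eq.~(\ref{eq:shift}) bounds the conditional distance between the records by $\chi\|\bm c\|$, where $\chi=\pi e^x/\lambda=\pi/(2qx)$.

To find a short vector $\bm c$, consider the matrix with columns $\bm w_j$, $j\in\mathcal G\cup\{i\}$.
Let $\Pi$ be the orthogonal projector onto its row space.
Its diagonal entries, known in regression as leverages, sum to at most $d$.
The vector $(1-\Pi)\bm e_i$ lies in the kernel of the matrix.
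Its $i$th entry and its squared norm both equal $1-\Pi_{ii}$.
If $\Pi_{ii}<1$, dividing by that entry gives a representation of $\bm w_i$ with $\|\bm c\|^2=\Pi_{ii}/(1-\Pi_{ii})$.
In all cases, the conditional distance is at most
\begin{equation}
  \min\left\{1,\ \chi\sqrt{\frac{\Pi_{ii}}{1-\Pi_{ii}}}\right\}\le\sqrt{(1+\chi^2)\,\Pi_{ii}} ,
\end{equation}
as one sees by distinguishing whether $\Pi_{ii}$ exceeds $1/(1+\chi^2)$.

The identities of the inputs are exchangeable and independent of their phases.
Given the set $\mathcal G\cup\{i\}$, the index $i$ is therefore uniform on it.
Since $|\mathcal G|\sim\mathrm{Bin}(N,q/L)$, we obtain
\begin{equation}
  \E\,\Pi_{ii}\le\E\,\frac d{|\mathcal G|+1}\le\frac{dL}{q(N+1)} .
\end{equation}
Moreover, $(1+\chi^2)/q=[x^2+\pi^2/(4q^2)]/(qx^2)\le(6.5/x)^2$.
By Jensen's inequality, the records under $P_N$ and $P_N^+$ have distance at most $6.5\,\gamma L\sqrt{dL/(N+1)}$.
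Adding Eq.~(\ref{eq:place}) proves Lemma 1.

\subsection{Appendix III:\\ From input counts to the missing variable}

Under $p_\beta$, the evidence has law $P_N$ given $z_1$ and $N$.

\begin{lemma}
Let $R$ be a possibly randomized function of the evidence.
Suppose that its laws under $P_N$ and $P_{N+1}$ have distance at most $\varepsilon/\sqrt{N+1}$ for all $N$.
Then its laws given $z_1=0$ and given $z_1=1$ have distance at most $\varepsilon\sqrt{2/K}$.
\end{lemma}

Let $N_0$ and $N_1$ have the law of $N$ given $z_1=0$ and $z_1=1$, respectively.
The probability $p_\beta(z_1=1\,|\,N)$ decreases with $N$, so $N_0$ stochastically dominates $N_1$.
The probability that $z_1=1$ given $|\bm z|$ equals $|\bm z|/K$ and increases with $|\bm z|$, so $N_1+1$ stochastically dominates $N_0$.

Let $H(n)=\sum_{r=1}^nr^{-1/2}$.
We couple the counts so that $N_1\le N_0$ and apply the triangle inequality.
The distance in question is then at most
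\begin{equation}
  \varepsilon\,[\E H(N_0)-\E H(N_1)]\le\varepsilon\,\E[H(N_1+1)-H(N_1)]=\varepsilon\,\E(N_1+1)^{-1/2} .
\end{equation}
By exchangeability, $\E(N_1+1)^{-1}=2\,\E[z_1/|\bm z|;\,\bm z\ne\bm0]\le2/K$.
Jensen's inequality now proves Lemma 2.

Since $7\sqrt2<10$, Lemmas 1 and 2 show that every $[0,1]$-valued function $\Phi$ of $R_\ell$ and the background satisfies
\begin{equation}
  \E[\Phi\,|\,z_1=1]-\E[\Phi\,|\,z_1=0]\le10\,\gamma L^{3/2}\sqrt{d/K} .
  \label{eq:key}
\end{equation}

\subsection{Appendix IV:\\ Proofs of Theorems 1 and 2}

\paragraph{Theorem 1.}
Here, the set $\mathcal U=\{t\in[0,T):U(t)\ge0\}$ does not depend on the neuron's own spikes.
Take any increasing sequence in $\mathcal U$ with gaps of at least one.
By induction, the neuron's $r$th spike occurs no later than the $r$th point of this sequence.
Hence $n_T$ is the maximal length of such a sequence.
In the same way, the spike count $n_T^\ell$ of the blinded neuron is the maximal length of such a sequence in $\mathcal U\setminus B_\ell$.

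It follows that $n_T^\ell\le n_T$.
It also follows that $n_T^\ell$ is at least the number of true spikes outside $B_\ell$.
Because the sets $B_\ell$ are disjoint, the blinded rates $F_T^\ell=n_T^\ell/T$ obey
\begin{equation}
  F_T-\frac1L\le\frac1L\sum_{\ell=1}^LF_T^\ell\le F_T .
  \label{eq:sandwich}
\end{equation}
Both inequalities extend to $T=\infty$, the first by subadditivity of the upper limit and the second term by term.
By property (ii), Eq.~(\ref{eq:key}) applies to each $F_T^\ell$, with $d=1$.
Together with Eqs.~(\ref{eq:adv}) and (\ref{eq:sandwich}), this proves the first bound in Eq.~(\ref{eq:thm1}).

For the second bound, let $Q=(K/\gamma^2)^{1/5}$.
The claim is trivial for $Q\le7$.
Otherwise, $L=\lceil Q/4\rceil$ satisfies $2\le L\le0.4\,Q$, and so $\A\le(4+10\cdot0.4^{3/2})/Q\le7/Q$.

Combining Eq.~(\ref{eq:sandwich}) directly with Lemma 1 gives the resolution limit quoted in the main text:
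\begin{equation}
  |\E_{N+\Delta}F_T-\E_NF_T|\le\frac1L+\frac{7\gamma L^{3/2}\Delta}{\sqrt{N+1}} ,\qquad\Delta\ge0 .
  \label{eq:resolution}
\end{equation}

\paragraph{Theorem 2.}
For at least one $\ell$, the expected number of free spikes in $B_\ell$ is at most $S/L$.
By property (i), the true and the $\ell$-blinded network then give different answers with probability at most $S/L$.
By property (ii), Eq.~(\ref{eq:key}) bounds the advantage of the blinded network.
Therefore
\begin{equation}
  \A\le2S/L+10\,\gamma L^{3/2}\sqrt{d/K} .
\end{equation}
Let $Q=[K/(\gamma^2dS^3)]^{1/5}$.
The claim is trivial for $Q\le9$.
Otherwise, $L=\lceil SQ/2\rceil$ satisfies $2\le L\le0.62\,SQ$, and so $\A\le(4+10\cdot0.62^{3/2})/Q\le9/Q$.

\subsection{Appendix V:\\ Proof of Theorem 3}

In this appendix, $C$ denotes constants that depend only on $\tau$, $\taueff$ and $J$.
The blinded network is defined as before and retains property (i).
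We need replacements for property (ii) and Lemma 1.

\paragraph{The record.}
Let $g_k=\sum_jw_{kj}y_j+\xi_k$.
After a time $s$, a unit input spike has changed the pair $(g_k,u_k)$ of a non-refractory neuron by
\begin{equation}
  \bm f(s)=\left(e^{-s/\tau},\ \frac1{\taueff}\int_0^se^{-(s-r)/\taueff}\,e^{-r/\tau}\,dr\right) .
\end{equation}
We have $\|\bm f\|\le2$ and $\det[\bm f'(0),\bm f''(0)]=1/(\tau\taueff^2)\ne0$.
Let $G=\E[\bm f(s)\bm f(s)^{\mathsf T}]$, with $s$ uniform on $[0,\delta]$.
This matrix is positive definite.

In the blinded network, no refractory period begins in $B_\ell$.
None ends there either, because refractory periods have length one.
On each interval $I_\ell+n$, every neuron therefore evolves linearly.
Its final state is determined by its initial state, by $\eta_k$, and by its two components of the vector
\begin{equation}
  a_n\bm V+\bm Z_n\in\mathbb R^h\otimes\mathbb R^2 ,\qquad
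  \bm V=\sum_{j\in\mathcal M}\bm w_j\otimes\bm f(s_j) .
\end{equation}
A refractory neuron uses only the first of its two components.
Here, $\mathcal M$ is the set of active inputs with phase in $I_\ell$, and $s_j=\ell\delta-\varphi_j$.
The vector $\bm Z_n$ is the contribution of the white noise that drives the $\xi_k$ during $I_\ell+n$.
These vectors are independent centered Gaussians with covariance $\Sigma=(2\delta/\tau)\,1\otimes G$.

Let $\bm Y=\bm V+\bm Z$, where $\bm Z$ is an independent centered Gaussian with covariance $\Sigma/T$.
For $\bm a=(a_0,\dots,a_{T-1})$, the matrix $1-\bm a\bm a^{\mathsf T}/T$ is positive semidefinite.
Adding independent Gaussian noise with covariance $(1-\bm a\bm a^{\mathsf T}/T)\otimes\Sigma$ to $(a_n\bm Y)_{n<T}$ reproduces the law of $(a_n\bm V+\bm Z_n)_{n<T}$.
We now let the record consist of $\bm Y$ and the pairs $(j,\varphi_j)$ of the active inputs outside $I_\ell$.
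The blinded network can be simulated from this record and independent randomness.

\paragraph{Information about a single phase.}
Under $P_N^+$, condition on the inputs outside $I_\ell$ and on the set $\mathcal M$, of size $m$.
The new input $i$ is then uniform on $\mathcal M$, and the $s_j$ are independent and uniform on $[0,\delta]$.
As in lower bounds for sparse recovery \cite{price}, we regard $\bm Y$ as the output of a Gaussian channel.
Mutual information is superadditive over independent sources, and Gaussians maximize entropy at given covariance \cite{cover}.
Since $\operatorname{Cov}\bm V\preceq(\sum_j\bm w_j\bm w_j^{\mathsf T})\otimes G$, we obtain
\begin{equation}
  \sum_{j\in\mathcal M}I(s_j;\bm Y)\le\ln\det\Bigl(1+\frac{\tau T}{2\delta}\sum_{j\in\mathcal M}\bm w_j\bm w_j^{\mathsf T}\Bigr)
  \le d\ln\Bigl(1+\frac{\tau ThKM^2}{2\delta}\Bigr)\le Cd\Lambda ,
\end{equation}
provided that $L\le K$.
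Let $e_j(s)$ be the distance between the law of $\bm Y$ given $s_j=s$ and the law of $\bm Y$, and let $\bar e_j=\E\,e_j(s_j)$.
Pinsker's inequality gives $\bar e_j^{\,2}\le I(s_j;\bm Y)/2$, and hence
\begin{equation}
  \frac1m\sum_{j\in\mathcal M}\bar e_j\le C\sqrt{d\Lambda/m} .
  \label{eq:pinsker}
\end{equation}
Moving a typical input within the window is thus hard to detect.
To show that removing it is also hard to detect, we use a variant of Steinhaus' argument on difference sets \cite{steinhaus}.

\begin{lemma}
There are $\kappa,c,\delta_0>0$, depending only on $\tau$ and $\taueff$, with the following property.
If $\delta\le\delta_0$ and $E\subset[0,\delta]$ has measure at least $(1-\kappa)\delta$, then every $\bm v\in\mathbb R^2$ with $\|\bm v\|\le c\delta^2$ equals $\bm f(r_1)+\bm f(r_2)-\bm f(r_3)-\bm f(r_4)$ for some $r_1,\dots,r_4\in E$.
\end{lemma}

To prove this, let $\Gamma$ be the matrix with columns $\delta\bm f'(0)$ and $\delta^2\bm f''(0)/2$, so that $\|\Gamma^{-1}\|=O(\delta^{-2})$.
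On the unit square, define
\begin{equation}
  \Psi(x,x')=\Gamma^{-1}\left[\bm f(\delta x)+\bm f(\delta x')-2\bm f(0)\right] .
\end{equation}
By Taylor's theorem, $\Psi$ converges in $C^1$ to $(x+x',x^2+x'^2)$ as $\delta\to0$.
The limit has Jacobian determinant $2(x'-x)$, which is nonzero at $(1/4,3/4)$.
For small $\delta$, the inverse function theorem shows that the image of $\Psi$ contains a disc whose radius $r_0$ does not depend on $\delta$.
The Jacobian determinant of $\Psi$ is then also at most 3 in modulus.

The pairs $(x,x')$ with $\delta x\notin E$ or $\delta x'\notin E$ have area at most $2\kappa$.
The image $\Omega$ of the remaining pairs therefore covers the disc up to an area of $6\kappa$.
The disc and any translate by a vector of length at most $r_0$ overlap in an area of at least $\pi r_0^2/4$.
If $12\kappa<\pi r_0^2/4$, then $\Omega$ meets each such translate of itself.
Choosing $c$ so that $\|\Gamma^{-1}\bm v\|\le r_0$ proves Lemma 3.

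\paragraph{Removing an input.}
For fixed $j\in\mathcal M$, let $\bm Y_j=\bm Y-\bm w_j\otimes\bm f(s_j)$, which is independent of $s_j$.
Let $D_j(\bm v)$ be the distance between the laws of $\bm Y_j$ and $\bm Y_j+\bm w_j\otimes\bm v$.
Translation invariance and the triangle inequality give
\begin{equation}
  D_j(\bm v+\bm v')\le D_j(\bm v)+D_j(\bm v') ,\qquad
  D_j\bigl(\bm f(r)-\bm f(r')\bigr)\le e_j(r)+e_j(r') .
\end{equation}
By Markov's inequality, Lemma 3 applies to $E=\{s:e_j(s)\le\bar e_j/\kappa\}$.
Hence $D_j(\bm v)\le4\bar e_j/\kappa$ whenever $\|\bm v\|\le c\delta^2$.
Dividing $\bm f(s)$ into $\lceil2/(c\delta^2)\rceil$ equal parts gives $D_j(\bm f(s))\le CL^2\bar e_j$ for every $s$.
The laws of $\bm Y_j$ and $\bm Y$ therefore have distance at most $CL^2\bar e_j$.

The record under $P_N$ is obtained from that under $P_N^+$ by replacing $\bm Y$ with $\bm Y_i$.
We average over $i$ with Eq.~(\ref{eq:pinsker}), use $\E[1/m]\le L/(N+1)$, and add Eq.~(\ref{eq:place}).
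The records under $P_N$ and $P_{N+1}$ then have distance at most $CL^{5/2}\sqrt{d\Lambda/(N+1)}$.
As in the proof of Theorem 2, Lemma 2 and property (i) yield
\begin{equation}
  \A\le2S/L+CL^{5/2}\sqrt{d\Lambda/K}\qquad\text{for}\quad\max(2,J/\delta_0)\le L\le K .
\end{equation}
Let $Q=[K/(dS^5\Lambda)]^{1/7}$.
If $Q\le\max(2,J/\delta_0)$, then Eq.~(\ref{eq:thm3}) is trivial for a large enough $C$.
Otherwise, $L=\lceil SQ\rceil$ is admissible, because $K\ge Q^7S\ln2\ge2SQ$.
This choice gives $\A\le C/Q$.

\subsection{Appendix VI:\\ Proof of Proposition 1}

For $t\ge1$, an active renewing synapse has the trace $e^{-\alpha_j/\tau}$, where $\alpha_j=(t-\varphi_j)\bmod1$.
We write
\begin{equation}
  e^{-\alpha_j/\tau}-\bar y=\frac1\tau\int_0^1\bigl(\bm1[\alpha_j\le s]-s\bigr)\,e^{-s/\tau}\,ds .
\end{equation}
The condition $\alpha_j\le s$ says that $\varphi_j$ lies in an arc of length $s$ on the circle $\mathbb R/\mathbb Z$.
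With $v=b_1+\sum_jW_{1j}z_j$, we therefore have $|U(t)-v-\xi(t)|\le r$ for all $t\ge1$, where
\begin{equation}
  r=\frac2\tau\,\sup_{0\le\theta\le1}\Bigl|\sum_jW_{1j}z_j\bigl(\bm1[\varphi_j\le\theta]-\theta\bigr)\Bigr| .
\end{equation}
By symmetrization \cite{blm}, the mean of this supremum is at most twice the mean of $\sup_\theta|\sum_j\epsilon_jW_{1j}z_j\bm1[\varphi_j\le\theta]|$, with independent random signs $\epsilon_j$.
Given the phases, the latter sum is a martingale in $\theta$.
Doob's $L^2$ inequality bounds its mean supremum by $2(\sum_jW_{1j}^2)^{1/2}$.
Thus $\E r\le8(\sum_jW_{1j}^2)^{1/2}/\tau$.

By the maximality shown in AIV, the spike count is nondecreasing in the function $U$, and changing $U$ on $[0,1)$ alters it by at most one.
Given the phases, the mean of $F_\infty$ therefore lies between $\sigma(v-r)-\varepsilon_0$ and $\sigma(v+r)+\varepsilon_0$.
Equation~(\ref{eq:prop1}) follows from $\sigma'\le1/4$.

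\subsection{Appendix VII:\\ Proof of Proposition 2}

Let $K$ be large and $L=\lceil(16K\ln K)^{1/3}\rceil$.
The total trace $y=\sum_jy_j$ lies in $[0,K-1]$ and has period one for $t\ge1$.
We set $\eta=-K$, except on $L+1$ probe intervals of length $K^{-3}$, during which $\eta$ rises linearly from $-K$ to $1$.
The probes start at the times $t_\ell=1+\ell+\ell/L$, for $\ell=0,\dots,L$.
They are more than one refractory period apart, so the neuron fires exactly once in each probe and at no other time.

With probability at least $1-(L+1)K^{-2}$, no input spike falls into a probe.
In that case, the spike time $t$ in probe $\ell$ satisfies $y(t_\ell)\,e^{-(t-t_\ell)}=-\eta(t)$.
It thus reveals $y(t_\ell)=y(1+\ell/L)$.
Let $\mu\ge1/2$ be the mean of $e^{-s}$ for $s$ uniform on $[0,1/L]$.
The decoder computes
\begin{equation}
  \hat m_\ell=\frac{y(t_\ell)-e^{-1/L}\,y(t_{\ell-1})}{(1-e^{-1})\,\mu}
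  =\sum_{j\ \mathrm{active},\ \varphi_j\in I_\ell}\frac{e^{-(\ell/L-\varphi_j)}}\mu ,\qquad\ell=1,\dots,L .
\end{equation}
Let $m_\ell$ be the number of active phases in $I_\ell$.
For fixed $\bm z$, the error $\hat m_\ell-m_\ell$ is a sum of $N$ independent centered variables.
Each is bounded by $2/L$ and has variance at most $L^{-3}$.
Bernstein's inequality \cite{blm} gives, for large $K$,
\begin{equation}
  \Pr\left(|\hat m_\ell-m_\ell|\ge\tfrac12\right)\le2\exp\left(-\frac1{8K/L^3+8/(3L)}\right)\le\frac2K .
\end{equation}
Rounding therefore recovers every $m_\ell$, and hence $N=\sum_\ell m_\ell$, with probability $1-o(1)$.
The estimate $\Theta(v)$ equals $z_1$ with probability at least $\sigma(\beta/2)$, which gives $\A\ge\tanh(\beta/4)-o(1)$.

\end{document}
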